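# A SHORT PROOF OF A SECOND-ORDER SUFFICIENT CONDITION FOR PROBLEMS WITH A REGULAR CONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Ioffe and Tikhomirov [7] gave a second-order sufficient condition for problems with regular equality constraints in Banach spaces. Đỗ Văn Lưu [9, Theorem 2.2] extended it to a regular constraint $F(x)\in M$, with $M$ a closed convex cone, at a Kuhn–Tucker point where $F$ vanishes. His proof constructs a local K-function by means of the nonlinear surjectivity theorem of Dương and Tuy [6].

The shortest route known to us is that of Maurer and Zowe [10]; see also [3, Section 3.3]. One moves an admissible increment into the linearized cone and applies Taylor's formula. The difficulty lies in bounding this displacement, which requires the open mapping theorem for cones of Robinson [12] and of Zowe and Kurcyusz [13]. The proofs of that theorem known to us repeat the category argument and the successive approximations for cones, or construct a new norm and prove it complete [8], or verify the hypotheses of Zabreĭko's lemma [11].

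Here we keep the outline of [10] and remove this work. We choose solutions of the linearized inclusion arbitrarily and use their norms as the weights of an $\ell^1$ space. The required bound then comes from the classical open mapping theorem for a linear operator that is surjective by its definition. That theorem and Taylor's formula are the only results we quote.

The proof gives Lưu's theorem in full, with quadratic growth and without uniform positivity of the multiplier. These two improvements already follow from [10]; our contribution is the simpler proof. Section 3 also recovers Lưu's K-function.

## 2. THE SUFFICIENT CONDITION FOR PROBLEM (I) AND AN APPLICATION

Throughout, $X$ and $Y$ are real Banach spaces, $M\subset Y$ is a closed convex cone, $D\subset X$ is open and $x_0\in D$. Given $f_0:D\to\mathbb R$ and $F:D\to Y$, we study

$$
\text{(I)}\qquad \begin{cases} f_0(x)\to\inf,\\ F(x)\in M.\end{cases}
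$$

A point $x\in D$ is *admissible* if $F(x)\in M$. For $\Lambda\in Y^*$ put

$$\mathcal L(x,\Lambda)=f_0(x)+\langle\Lambda,F(x)\rangle .$$

**Assumptions.**

(A) $F(x_0)=0$.

(B) The functional $\Lambda\in Y^*$ is non-positive on $M$, and $\mathcal L'_x(x_0,\Lambda)=0$.

(C) $F$ is *$M$-regular* at $x_0$: it is Fréchet differentiable there and $F'(x_0)X-M=Y$.

We use Banach's open mapping theorem in the following form.

**THEOREM 2.1** [5, Theorem 2.6]. *If $T$ is a bounded linear operator from a Banach space $E$ onto a Banach space $Y$, there is $C>0$ such that each $y\in Y$ equals $Tc$ for some $c\in E$ with $\|c\|\le C\|y\|$.*

The next lemma is the open mapping theorem for cones mentioned in the Introduction.

**LEMMA 2.1.** *Let $A:X\to Y$ be a bounded linear operator with $AX-M=Y$. There is $C>0$ such that for each $y\in Y$ some $v\in X$ satisfies*

$$Av\in y+M,\qquad \|v\|\le C\|y\|. \tag{2.1}$$

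*Proof.* For each $z\in Y$ choose any $u(z)\in X$ with $Au(z)\in z+M$, and put

$$w(z)=1+\|z\|+\|u(z)\|+\|u(-z)\|.$$

Let $E$ be the $\ell^1$ space over the index set $Y$ with weight $w$, that is, the Banach space of functions $c:Y\to\mathbb R$ with $\|c\|=\sum_z|c(z)|\,w(z)<\infty$. The linear operator $Tc=\sum_z c(z)\,z$ from $E$ to $Y$ is bounded, since $\|z\|\le w(z)$. It is onto, since it sends the indicator function of $\{z\}$ to $z$. By Theorem 2.1, each $y\in Y$ is therefore a finite or countable sum

$$y=\sum_n c_nz_n,\qquad \sum_n|c_n|\,w(z_n)\le C\|y\|.$$

As $w$ is even, we may replace $(c_n,z_n)$ by $(-c_n,-z_n)$ where necessary and assume all $c_n\ge0$. The series $v=\sum_n c_nu(z_n)$ converges absolutely, $\|v\|\le C\|y\|$, and

$$Av-y=\sum_n c_n\bigl(Au(z_n)-z_n\bigr)\in M,$$

because $M$ is a closed convex cone. ∎

**THEOREM 2.2.** *Let (A)–(C) hold. Suppose that $\mathcal L(\cdot,\Lambda)$ is twice Fréchet differentiable at $x_0$ and that, for some $\sigma>0$,*

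$$\mathcal L''_{xx}(x_0,\Lambda)(\xi,\xi)\ge\sigma\|\xi\|^2\quad\text{whenever }F'(x_0)\xi\in M. \tag{2.2}$$

*Then $x_0$ is a strict local solution of Problem (I). More precisely, for each $\sigma'\in(0,\sigma)$, all admissible $x$ sufficiently near $x_0$ satisfy*

$$f_0(x)\ge f_0(x_0)+\frac{\sigma'}2\|x-x_0\|^2 .$$

*Proof.* Write $A=F'(x_0)$ and $B=\mathcal L''_{xx}(x_0,\Lambda)$. For an admissible point $x=x_0+h$, apply Lemma 2.1 to $y=F(x)-Ah$, which is $o(\|h\|)$ by (A). We obtain $v=o(\|h\|)$ with

$$A(h+v)\in F(x)+M\subset M.$$

So (2.2) applies to $\xi=h+v$. Expanding $B(h+v,h+v)$ and using the triangle inequality gives

$$B(h,h)\ge\sigma\|h\|^2-(\|B\|+\sigma)\,(2\|h\|+\|v\|)\,\|v\|, \tag{2.3}$$

where the last term is $o(\|h\|^2)$. By (A), (B) and Taylor's formula,

$$f_0(x)\ge\mathcal L(x,\Lambda)=f_0(x_0)+\tfrac12B(h,h)+o(\|h\|^2)\ge f_0(x_0)+\tfrac\sigma2\|h\|^2+o(\|h\|^2).\qquad ∎$$

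*Remark 2.1.* Theorem 2.2 contains [9, Theorem 2.2]. Our (A), (B) and (C) are, respectively, Assumption (iv), Assumption (ii) and the $M$-regularity hypothesis of that paper. The smoothness required there implies ours, and its Assumption (iii) is not used. The coercivity constant is misprinted in the statement in [9]. It must be positive, as it is in the corollaries there, for otherwise $f_0(x)=-x^2$ with $X=\mathbb R$, $Y=\{0\}$, $x_0=0$ would be a counterexample.

*Remark 2.2.* The earlier proof closest to that of Lemma 2.1 is due to de Jeu and Messerschmidt [8, Proposition 3.1], who also start from Banach's theorem. They symmetrize the image of the unit ball of a cone, show that its Minkowski functional is a norm, and prove this norm complete by estimating tails of series for both signs. Messerschmidt [11, Theorem 4.5] instead symmetrizes the infimum of the norms of solutions, proves it countably subadditive and applies Zabreĭko's lemma. None of these verifications is needed above: $E$ is a standard Banach space, and the solutions $u(z)$ need not be close to minimal.

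Our even weight takes the place of the symmetrization in [8] and [11], a method associated with Klee and Andô [1]. Presenting a Banach space as a quotient of an $\ell^1$ space is a classical device of Banach and Mazur [2], which also underlies atomic decompositions [4]. We have not seen it used to prove Lemma 2.1.

**Application.** Let $Z$ be a real Banach space, $G:D\to Z$, and $f_1,\dots,f_k:D\to\mathbb R$, where $k\ge0$. Consider

$$
\text{(II)}\qquad \begin{cases} f_0(x)\to\inf,\\ f_i(x)\le0\quad(i=1,\dots,k),\\ G(x)=0.\end{cases}
$$

**COROLLARY 2.1.** *Let $f_0$ and $F=(G,f_1,\dots,f_k)$ be twice Fréchet differentiable at $x_0$. Suppose that $F(x_0)=0$ and that $F$ is $M$-regular at $x_0$ for $M=\{0\}\times\mathbb R^k_-$. Suppose also that there are $\lambda_i\ge0$, $z^*\in Z^*$ and $\sigma>0$ such that $L=f_0+\sum_{i=1}^k\lambda_if_i+\langle z^*,G\rangle$ satisfies $L'(x_0)=0$ and*

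$$L''(x_0)(\xi,\xi)\ge\sigma\|\xi\|^2\quad\text{whenever }G'(x_0)\xi=0,\ \ f_i'(x_0)\xi\le0\ \ (i=1,\dots,k).$$

*Then $x_0$ is a strict local solution of Problem (II).*

*Proof.* The functional $\Lambda=(z^*,\lambda_1,\dots,\lambda_k)$ on $Y=Z\times\mathbb R^k$ is non-positive on $M$, so Theorem 2.2 applies. ∎

The case $k=0$ is the theorem of Ioffe and Tikhomirov. The case in which all $\lambda_i>0$ gives [9, Corollary 2.2].

## 3. THE LOCAL K-FUNCTION OF PROBLEM (I)

The argument in [9] also gives information at points that are not admissible. This is not needed for Theorem 2.2, but it follows from the same estimate, again without a nonlinear surjectivity theorem.

Following [7], call $\varphi$ a *local K-function* of Problem (I) at $x_0$ if $\varphi(x_0)=f_0(x_0)$ and, in some neighbourhood of $x_0$, we have $\varphi\le f_0$ everywhere and $\varphi\ge\varphi(x_0)$ at admissible points. Assumption (iii) of [9], in the form in which it is used there, asks for $\gamma>0$ with

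$$-\langle\Lambda,y\rangle\ge\gamma\|y\|\qquad(y\in M). \tag{3.1}$$

**THEOREM 3.1.** *Under the hypotheses of Theorem 2.2, for each $\beta>0$ there is a neighbourhood of $x_0$ on which*

$$\mathcal L(x,\Lambda)+\beta\|F(x)\|\ge f_0(x_0). \tag{3.2}$$

*If in addition (3.1) holds and $\beta\le\gamma$, then*

$$\varphi(x)=f_0(x_0)-\langle\Lambda,F(x)\rangle-\beta\|F(x)\|$$

*is a local K-function of Problem (I) at $x_0$.*

*Proof.* Keep the notation $A$, $B$, and let $x=x_0+h\in D$ be arbitrary. Lemma 2.1 with $y=-Ah$ gives $v$ such that $A(h+v)\in M$ and $\|v\|\le C\|Ah\|$. Thus (2.3) holds, and

$$B(h,h)\ge\sigma\|h\|^2-C_1\|h\|\,\|Ah\|,\qquad C_1=C(\|B\|+\sigma)(2+C\|A\|).$$

Since $\|Ah\|\le\|F(x)\|+o(\|h\|)$, Taylor's formula yields

$$\mathcal L(x,\Lambda)+\beta\|F(x)\|-f_0(x_0)\ge\Bigl(\frac\sigma2+o(1)\Bigr)\|h\|^2+\Bigl(\beta-\frac{C_1}2\|h\|\Bigr)\|F(x)\|.$$

Both coefficients are positive for small $h$. This proves (3.2), which is the inequality $\varphi\le f_0$. Finally, (A) gives $\varphi(x_0)=f_0(x_0)$, and (3.1) with $\beta\le\gamma$ gives $\varphi(x)\ge\varphi(x_0)$ for admissible $x$. ∎

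## REFERENCES

[1] T. Andô, *On fundamental properties of a Banach space with a cone*, Pacific J. Math. 12 (1962), 1163–1169.

[2] S. Banach and S. Mazur, *Zur Theorie der linearen Dimension*, Studia Math. 4 (1933), 100–112.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] F. F. Bonsall, *A general atomic decomposition theorem and Banach's closed range theorem*, Quart. J. Math. Oxford (2) 42 (1991), 9–14.

[5] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[6] P. C. Dương and H. Tuy, *Stability, surjectivity and local invertibility of non-differentiable mappings*, Acta Math. Vietnamica 3, No. 1, 89–105.

[7] A. D. Ioffe and V. M. Tikhomirov, *Theory of Extremal Problems*, Nauka, Moscow, 1974 (in Russian).

[8] M. de Jeu and M. Messerschmidt, *A strong open mapping theorem for surjections from cones onto Banach spaces*, Adv. Math. 259 (2014), 43–66.

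[9] Đỗ Văn Lưu, *Necessary and sufficient conditions for some general optimization problems*, Acta Math. Vietnamica 7, No. 2 (1982).

[10] H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming 16 (1979), 98–110.

[11] M. Messerschmidt, *Strong Klee–Andô theorems through an open mapping theorem for cone-valued multi-functions*, arXiv:1606.00249.

[12] S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. 174 (1972), 127–140.

[13] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. 5 (1979), 49–62.
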